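# A Sandpile Law for Continuous-Time Resource Allocation Over Randomly Failing Links with Quantized Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast continuous-time, anytime-feasible resource allocation converges when $n$ agents exchange logarithmically quantized marginal costs over unreliable links. In each time slot the links are active independently, each with probability at least $p$. The costs are smooth and uniformly well conditioned, with positive marginal costs. Let $\rho$ be the quantization level, let $e^{-d_{ij}}$ be the probability that agents $i$ and $j$ are connected in one slot, and let $\Delta=\max d_{ij}$. On every network, the worst-case expected time to bring the marginal costs within $m+\frac12$ quantizer cells of each other is $e^{\Delta/m}$ up to polynomial factors, provided the operating range contains $m+1$ cells. This holds for all gains and exponents of the signum-power protocol. We also identify the trajectory. Suppose that $\rho$ is small, $\rho\Delta\gg\log(n/(p\rho))$, and the initial marginal costs vary on the scale of the network. Then, with high probability, the state stays close in mean absolute error to a deterministic collapsing sandpile whose maximal slope at time $t$ is $\rho/\log t$ in the metric $d$. On subcritical tori of side $N$, the same law holds with $t/N^2$ in place of $t$ throughout the range $1/N\ll\rho\ll1$.

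## I. Introduction

In distributed resource allocation, a group of agents divides a fixed demand $K$ at minimum total cost:

$$\min_x\ \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^n x_i=K.\tag{1}$$

Laplacian-gradient methods [1], [2] solve (1) by moving resources toward neighbors with lower marginal cost, so the demand is met at all times. With exact messages, the convergence time can be kept quadratic in $n$ even on switching networks [3]. Doostmohammadian et al. [4] combine a signum-power nonlinearity, intended to accelerate convergence, with logarithmically quantized messages over networks that may be disconnected at every instant. A sequel [5] treats random packet drops in discrete time and uses percolation thresholds to obtain connectivity of the union graph.

The closest analyses of quantization in continuous time concern consensus. On a fixed connected undirected graph, Ceragioli, De Persis and Frasca [6] prove convergence to one quantizer cell, with exponential decay far from equilibrium. Frasca [7] considers time-varying graphs, but bounds the convergence time only for a fixed topology. He also shows that agents sliding on a quantizer threshold can cause exponential delays on an unbalanced directed graph. Discrete-time schemes avoid stalling by swapping values [8], [9] or by dithering [10], and neither device is present in [4].

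These works leave a basic question unanswered: *when the links fail at random, how far has the quantized dynamics progressed by time $t$?*

**Contributions:** We answer this question for independent link failures and well-conditioned costs with positive marginal costs (Assumptions 1 and 2).

1. We find the worst-case settling time on every network, up to polynomial factors, at every accuracy $m+\frac12$ cells that fits in the operating range (Theorem 1). On a path it is exponential in $n$ for fixed $m$, however large the gains are.
2. For fine quantizers, large $\rho\Delta$ and slowly varying initial data, we show that the state follows a collapsing sandpile in logarithmic time (Theorem 2). The error bound is explicit, uniform in time, and valid on every network. The sandpile does not depend on the nonlinearity or on the link weights.
3. On subcritical tori, we extend this law to the full range $1/N\ll\rho\ll1$, which includes polynomial time scales (Theorem 3).

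To our knowledge, these are the first matching time bounds and the first scaling limit for continuous-time quantized allocation or consensus over randomly switching networks.

The limiting object is of a known type. It is a weighted version of Moreau's sweeping process [11], and a network analogue of the sandpiles of Prigozhin [12] and of Evans, Feldman and Gariepy [13]. Evans and Rezakhanlou [14] derived a growing sandpile from a lattice model whose rules prescribe the critical slope. Here the slope arises from rare connections and decreases with time. Logarithmic relaxation has also been observed in vibrated sand [15]. Our error estimate borrows Kuznetsov's idea of a smoothed $\ell^1$ comparison [16].

**Paper organization:** Section II gives the model and defines the sandpile. Section III establishes the basic properties of the dynamics, and Section IV proves the results for general networks. Section V treats paths and tori, and Section VI concludes.

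## II. Problem Formulation

### A. Problem Statement

Let $n\ge2$ and $0<\rho\le1$. We call $u_i=\log f_i'(x_i)$ the *log-price* of agent $i$, and write $x_i=\xi_i(u_i)$ with $\xi_i(z)=(f_i')^{-1}(e^z)$.

**Assumption 1.** The costs are strictly convex and differentiable. The initial state is deterministic and feasible, and its log-prices lie in a compact interval $I$ of length at most $\beta$, where $\beta\ge1$. Each $\xi_i$ is defined and $C^2$ near $I$, with $1/\beta\le\xi_i'\le\beta$ and $|\xi_i''|\le\beta$ on $I$.

This covers quadratic costs with positive marginal costs, as in economic dispatch. For a set $S$ of agents, put $\operatorname{osc}_S u=\max_S u_i-\min_S u_i$. We omit $S$ when it contains all agents. The optimum $x^*$ has equal log-prices, so a feasible state with $u\in I^n$ satisfies $\|x-x^*\|_\infty\le\beta\operatorname{osc}u$. We compare a state $x$ with a log-price profile $v$ through

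$$\operatorname{err}(x,v)=\frac1n\sum_{i=1}^n|x_i-\xi_i(v_i)|.$$

**Assumption 2.** A connected undirected base graph is given. During slot $[k,k+1)$, $k=0,1,\dots$, each link $e$ is active with probability $p_e\in[p,1)$, where $p>0$, independently over links and slots. The active links form the graph $\mathcal G_k$. The trajectory does not anticipate the links: $x(k)$ is independent of $\mathcal G_k$.

Both assumptions are in force throughout. Table I places the problem among earlier ones.

*Table I. Convergence times for related dynamics.*

| Reference | Messages | Network | Convergence time |
|---|---|---|---|
| [3] | exact | switching, undirected | quadratic in $n$ |
| [6] | quantized | fixed, balanced | set by the spectral gap, away from equilibrium |
| [7] | quantized | fixed, directed | exponential in $n$ in the worst case |
| Theorem 1 | quantized | random, undirected | $e^{\Delta/m}$ up to polynomial factors |

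### B. Preliminary Definitions and Lemmas

**Definition 1.** Write $i\leftrightarrow j$ if $i$ and $j$ lie in the same component of $\mathcal G_0$. The *connection distance* is $d_{ij}=-\log\mathbb P(i\leftrightarrow j)$, and $\Delta=\max_{i,j}d_{ij}$.

We use two standard facts about increasing events under a finite product measure [17, Ch. 2]. By the Harris inequality, two such events occur together with probability at least the product of their probabilities. By the van den Berg–Kesten (BK) inequality, they occur on disjoint sets of links with probability at most that product.

The Harris inequality shows that $d$ is a metric. Neighbors in the base graph satisfy $d_{ij}\le\log(1/p)$. The next lemma, an argument of Hammersley–Simon type, shows that $d$ is almost a path metric.

**Lemma 1.** *Suppose that every $d$-ball of radius $R$ contains at most $V$ agents, and that $R>\lambda:=\log(V/p)$. Then any $i\ne j$ are joined by a chain of at most $\lceil d_{ij}/(R-\lambda)\rceil$ hops, each of $d$-length at most $R$.*

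*Proof.* If $d_{ij}\le R$, one hop suffices. Otherwise, an active self-avoiding path from $i$ to $j$ leaves the ball of radius $R$ around $i$. Its last vertex $l$ before the first exit satisfies $R-\log(1/p)<d_{il}\le R$. The BK inequality gives $e^{-d_{ij}}\le\sum_l e^{-d_{il}-d_{lj}}$, where the sum has at most $V$ such terms. Hence some such $l$ satisfies

$$d_{lj}\le d_{ij}+\log V-d_{il}\le d_{ij}-(R-\lambda).$$

Hop to $l$ and repeat. ∎

For $r>0$, define the set of profiles that rise by at most one cell per distance $r$:

$$\mathcal L(r)=\{v\in\mathbb R^n:\ |v_i-v_j|\le\rho\,d_{ij}/r\ \text{ for all }i,j\}.$$

These convex sets shrink as $r$ grows. Each is closed under adding constants and under coordinatewise maxima and minima. McShane's formula $\hat v_i=\min_j(v_j+\rho d_{ij}/r)$ shows that

$$|v_i-v_j|\le\rho d_{ij}/r+\varepsilon\ \ \forall i,j\quad\Longrightarrow\quad\|v-\hat v\|_\infty\le\varepsilon\ \text{ for some }\hat v\in\mathcal L(r).\tag{2}$$

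**Definition 2.** Let $\ell>0$ and $w^0\in\mathcal L(\ell)\cap I^n$. The *collapsing sandpile* started from $(\ell,w^0)$ is a Lipschitz curve $w:[\ell,\infty)\to I^n$ such that $w(\ell)=w^0$, $w(r)\in\mathcal L(r)$, and, for almost every $r$,

$$\sum_i\frac{d\,\xi_i(w_i(r))}{dr}\,\bigl(v_i-w_i(r)\bigr)\ge0\qquad\text{for all }v\in\mathcal L(r).\tag{3}$$

We set $w(r)=w^0$ for $r<\ell$.

Thus resources slide downhill only where the slope equals the critical value $\rho/r$. Taking $v=w\pm\mathbf 1$ in (3) shows that their total is conserved.

**Lemma 2.** *The sandpile exists and is unique. With $B=1+\log\max\{1,\rho\Delta/\ell\}$, it satisfies*

$$\|w'(r)\|_\infty\le\beta/r\ \text{ a.e.},\qquad\int_\ell^\infty\|w'(r)\|_\infty\,dr\le\beta B.\tag{4}$$

*Proof.* We use Moreau's catching-up scheme. Extend each $\xi_i$ affinely outside $I$ to an increasing $C^1$ function. Fix $h>0$ and put $r_j=\ell+jh$. Given $w^j\in\mathcal L(r_j)\cap I^n$, let $w^{j+1}$ minimize the strictly convex, coercive function

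$$v\mapsto\sum_i\int_{w_i^j}^{v_i}\bigl(\xi_i(z)-\xi_i(w_i^j)\bigr)dz\qquad\text{over }\mathcal L(r_{j+1}).$$

Let $v^-$ and $v^+$ be obtained by contracting $w^j$ by the factor $r_j/r_{j+1}$ toward its minimum and its maximum, respectively. Then $v^\pm\in\mathcal L(r_{j+1})$ and $v^-\le w^j\le v^+$. If some coordinate of $w^{j+1}$ were below that of $v^-$, then $\max(w^{j+1},v^-)$ would have a smaller objective. Hence $w^{j+1}\ge v^-$, and likewise $w^{j+1}\le v^+$. It follows that $w^{j+1}\in I^n$ and

$$\|w^{j+1}-w^j\|_\infty\le\frac h{r_{j+1}}\operatorname{osc}w^j\le\frac h{r_{j+1}}\min\{\beta,\rho\Delta/r_j\}.$$

Along a sequence $h\to0$, the linear interpolants of $w^j$ and $\xi(w^j)$ converge locally uniformly to curves $w$ and $\xi(w)$, and their derivatives converge weak-$*$. The limit satisfies $w(r)\in\mathcal L(r)$ and $\|w'\|_\infty\le\min\{\beta/r,\rho\Delta/r^2\}$, which gives (4).

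For each $v\in\mathcal L(1)$, optimality gives

$$\bigl\langle\xi(w^{j+1})-\xi(w^j),\ v/r_{j+1}-w^{j+1}\bigr\rangle\ge0.$$

In the limit, $\langle(\xi(w))',v/r-w\rangle$ has a nonnegative integral over every bounded interval. Using a countable dense set of $v$ yields (3).

For uniqueness, let $\delta>0$ and define

$$\psi(s)=\max\{-1,\min\{1,s/\delta\}\}.\tag{5}$$

If $v\in\mathcal L(r)$, then $w+\delta\psi(v-w)=\max\{w-\delta,\min\{w+\delta,v\}\}$ also lies in $\mathcal L(r)$. Therefore (3) implies

$$\sum_i\xi_i'(w_i)\,w_i'\,\psi(v_i-w_i)\ge0\qquad\text{for all }v\in\mathcal L(r).\tag{6}$$

Given two sandpiles $w$ and $\tilde w$, test each against the other in (6), add, and let $\delta\to0$. This gives $\frac d{dr}\|\xi(w)-\xi(\tilde w)\|_1\le0$ almost everywhere, so they coincide. ∎

## III. The Quantized Dynamics

For positive marginal costs, the dynamics of [4] reads

$$\dot x_i=-\sum_jW_{ij}\,g\bigl(q(f_i'(x_i))-q(f_j'(x_j))\bigr),\qquad q(z)=\exp\Bigl(\rho\Bigl[\frac{\log z}\rho\Bigr]\Bigr).\tag{7}$$

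Here $[\cdot]$ rounds to the nearest integer, and

$$g(z)=\operatorname{sgn}(z)\bigl(\eta_1|z|^{\alpha_1}+\eta_2|z|^{\alpha_2}\bigr),\qquad\eta_1,\eta_2>0,\quad0<\alpha_1<1<\alpha_2.$$

The weights are symmetric and constant in each slot. They are at least $W_{\min}>0$ on active links and zero elsewhere. Solutions are understood in the sense of Filippov or Krasovskii, and exist locally [19].

The *thresholds* are the points of $\rho(\mathbb Z+\frac12)$, and a *cell* is the interval between two consecutive thresholds. Put $Q(z)=\rho[z/\rho]$ away from thresholds, and let $Q(z)$ be the interval $[z-\rho/2,z+\rho/2]$ at a threshold. This set-valued map is monotone, and its values lie within $\rho/2$ of $z$.

**Definition 3.** Fix $\eta>0$. A locally absolutely continuous trajectory with $u(t)\in I^n$ is *admissible* if, for almost every $t$,

$$\dot x_i=-\sum_ja_{ij}(y_i-y_j),\qquad y_i\in Q(u_i),\tag{8}$$

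for some symmetric coefficients $a_{ij}$ that are at least $\eta$ on active links and zero elsewhere.

No upper bound on $a_{ij}$ is imposed. All our results hold for every admissible trajectory. From now on, $C$ and $c$ denote positive constants depending only on $\beta$ and $\eta$, unless stated otherwise.

**Lemma 3.** *Let $S$ be a component of $\mathcal G_k$. During slot $k$, the sum $\sum_Sx_i$ is constant, $\max_Su_i$ does not increase, and $\min_Su_i$ does not decrease.*

*Proof.* Symmetry of $a_{ij}$ gives the first claim. For any level $z$, monotonicity of $Q$ gives, almost everywhere,

$$\frac d{dt}\sum_{i\in S}(x_i-\xi_i(z))^+=-\sum_{i,j\in S:\ u_i>z\ge u_j}a_{ij}(y_i-y_j)\le0.$$

This proves the claim for the maximum. The minimum is treated in the same way. ∎

**Lemma 4.** *Every Filippov or Krasovskii solution of (7) extends to all $t\ge0$ and is admissible, with $\eta=W_{\min}\min\{\eta_1,\eta_2\}\,e^{\min I-1}$.*

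*Proof.* For almost every $t$, the velocity is a convex combination of the vectors with coordinates $-\sum_jW_{ij}g(e^{\sigma_i}-e^{\sigma_j})$, where $\sigma_i\in Q(u_i)\cap\rho\mathbb Z$. Let $y_i$ and $J_{ij}$ be the corresponding averages of $\sigma_i$ and $W_{ij}g(e^{\sigma_i}-e^{\sigma_j})$. Note that $g(z)\ge\min\{\eta_1,\eta_2\}z$ for $z\ge0$. Consider an active link, with $u\in I^n$.

If $u_i>u_j$, then $\sigma_i\ge\sigma_j$ in every term. Hence $J_{ij}\ge\eta(y_i-y_j)\ge0$, and $J_{ij}=0$ when $y_i=y_j$.

If $u_i=u_j$, then $\sigma_i$ and $\sigma_j$ range over the same set of at most two points. Since $g$ is odd, $W_{ij}g(e^{\sigma_i}-e^{\sigma_j})=a(\sigma_i-\sigma_j)$ for a single constant $a\ge\eta$.

In both cases $J_{ij}=a_{ij}(y_i-y_j)$ with $a_{ij}\ge\eta$. The same argument gives (8) with nonnegative coefficients when $u$ is merely near $I^n$. The proof of Lemma 3 needs nothing more, so $u$ never leaves $I^n$ and the solution is complete. ∎

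**Remark 1.** Taking $\xi_i(z)=z$ in (8) gives the quantized average consensus dynamics $\dot x\in-L(t)Q(x)$ of [6], [7] on undirected graphs, where $L(t)$ is the weighted Laplacian. Our theorems therefore apply to it as well.

For $v\in I^n$ and $\psi$ as in (5), define the smoothed distance

$$D_S(x,v)=\sum_{i\in S}\int_{v_i}^{u_i}\psi\bigl(Q(z)-v_i\bigr)\,\xi_i'(z)\,dz.\tag{9}$$

We write $D$ when $S$ contains all agents. The next lemma is the source of the slow convergence: every unit of resource that moves must descend a full quantizer step.

**Lemma 5.** *Let $S$ be a component of $\mathcal G_k$. For almost every $t$ in slot $k$, there are $\pi_{ij}\ge0$, $i,j\in S$, such that*

$$\dot x_i=\sum_{j\in S}(\pi_{ji}-\pi_{ij}),\qquad y_i-y_j\ge\rho\ \text{ whenever }\pi_{ij}>0.$$

*Consequently, if $\operatorname{osc}_Sv\le\rho$, then $D_S(x(t),v)$ does not increase during the slot.*

*Proof.* An absolutely continuous function has zero derivative almost everywhere on each of its level sets. So, for almost every $t$, every agent on a threshold has $\dot x_i=0$.

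The link flows $a_{ij}(y_i-y_j)$ run strictly downhill in $y$ and thus contain no cycle. They decompose into flows along paths, each leading from an agent with $\dot x_i<0$ to an agent with $\dot x_j>0$. Let $\pi_{ij}$ be the total flow on the paths from $i$ to $j$. Neither endpoint is on a threshold, so $y_i>y_j$ are both multiples of $\rho$. This proves the first claim.

Finally, almost everywhere,

$$\dot D_S=\sum_{i\in S}\psi(y_i-v_i)\,\dot x_i=-\sum_{i,j\in S}\pi_{ij}\bigl(\psi(y_i-v_i)-\psi(y_j-v_j)\bigr).$$

Each bracket with $\pi_{ij}>0$ is nonnegative, because $y_i-y_j\ge\rho\ge v_i-v_j$. ∎

If every $v_i$ is a threshold and $\delta=\rho/2$, then $\psi(Q(z)-v_i)=\operatorname{sgn}(z-v_i)$ for almost every $z$. In that case

$$D(x,v)=\|x-\xi(v)\|_1.\tag{10}$$

**Remark 2.** Any state whose log-prices share an open cell is at rest, so the exact convergence stated in [4, Theorem 2] cannot hold in general. Connectivity of the union graph, assumed there and in [7, Theorem 1], does not by itself give one-cell accuracy either. By Lemma 5 and (10), three agents on consecutive thresholds never move if the links $\{1,2\}$ and $\{2,3\}$ alternate. We use neither theorem.

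To measure progress, let $z_0$ be the midpoint of $I$ and put

$$H_S(x)=\sum_{i\in S}\int_{z_0}^{u_i}(Q(z)-z_0)\,\xi_i'(z)\,dz.$$

Write $H$ for the sum over all agents, and let $Y_k=H(x(k))-H(x(k+1))$.

**Lemma 6.** *We have $\sum_kY_k\le\beta^3n$, and*

$$Y_k\ge c\rho\sum_S\frac{(\operatorname{osc}_Su(k)-\rho)^+}{|S|},\tag{11}$$

*where $S$ runs over the components of $\mathcal G_k$.*

*Proof.* Each summand of $H$ is at most $\beta^3/2$ in absolute value, which bounds the partial sums of the $Y_k$. By (8) and Lemma 5, almost everywhere in the slot,

$$-\dot H_S=\sum_{\{i,j\}\subset S}a_{ij}(y_i-y_j)^2=\sum_{i,j\in S}\pi_{ij}(y_i-y_j)\ge\frac\rho2\sum_{i\in S}|\dot x_i|.\tag{12}$$

Suppose that $u_i(k)-u_j(k)=\rho+s$ with $i,j\in S$ and $s>0$. If this gap falls to $\rho+s/2$ during the slot, the two agents together move by at least $s/(2\beta)$. Then $H_S$ drops by at least $\rho s/(4\beta)$.

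Otherwise, a threshold lies strictly between $u_j$ and $u_i$ throughout the slot, so $y_i-y_j\ge\rho$. Also $y_i-y_j\ge u_i-u_j-\rho\ge s/2$. The Cauchy–Schwarz inequality along a path in $S$ then gives $-\dot H_S\ge\eta\rho s/(2|S|)$ for the whole slot. Summing over components proves (11). ∎

## IV. Convergence Analysis

We first determine the settling time and then describe the trajectory. For an integer $m\ge1$, let

$$T_m=\min\{k:\ \operatorname{osc}u(k)\le(m+\tfrac12)\rho\}.$$

By Lemma 3, this accuracy persists after time $T_m$.

**Theorem 1.** *Under Assumptions 1 and 2, every admissible trajectory satisfies*

$$\mathbb E\,T_m\le\frac{Cmn^3}{p\rho^2}\,e^{\Delta/m}.$$

*If $I$ contains $m+2$ thresholds, there is a profile $v\in I^n$ such that every admissible trajectory with $\|x(0)-\xi(v)\|_1<\rho/(2\beta)$, and demand $K=\sum_ix_i(0)$, satisfies*

$$\mathbb E\,T_m\ge\frac1{2n^2}\,e^{\Delta/m}.$$

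*Proof.* Put $R=\Delta/m+\log(n/p)$. By Lemma 1, any two agents are joined by at most $m$ hops of length at most $R$. If $\operatorname{osc}u(k)>(m+\frac12)\rho$, some pair with $d_{ij}\le R$ therefore has $u_i(k)-u_j(k)>\rho+\rho/(2m)$. This pair is connected in slot $k$ with probability at least $e^{-R}$. Lemma 6 gives

$$\mathbb E\,Y_k\ge\frac{c\rho^2e^{-R}}{mn}\,\mathbb P(T_m>k).$$

Summing over $k$ proves the upper bound.

For the lower bound, choose $i_0,j_0$ at distance $\Delta$. Choose $R\in[\Delta/(m+1),\Delta/m)$ so that no distance $d_{ij}$ lies in $(R,\Delta/m)$. With $\theta$ the lowest threshold in $I$, define the staircase

$$v_i=\theta+\rho\lceil d_{i_0i}/R\rceil.$$

Then $v\in I^n$, $v_{j_0}-v_{i_0}=(m+1)\rho$, and $|v_i-v_j|\le\rho$ whenever $d_{ij}<\Delta/m$.

By Lemma 5 and (10), $\|x-\xi(v)\|_1$ does not increase until a slot connects some pair with $d_{ij}\ge\Delta/m$. Until then $\|u-v\|_1<\rho/2$, so $\operatorname{osc}u>(m+\frac12)\rho$. Hence

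$$\mathbb P(T_m\le k)\le\tfrac12kn^2e^{-\Delta/m}.$$

Taking $k=\lfloor e^{\Delta/m}/n^2\rfloor$ finishes the proof. ∎

The staircase suggests what happens from other initial states. By time $k$, the longest connections seen have $d$-length about $\log k$. Terraces narrower than this should have eroded, while wider ones should be intact. The next theorem makes this precise. Put

$$\Lambda=4\log\frac n{p\rho}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $w$ be the sandpile started from any $(\ell,w^0)$, with $B$ as in Lemma 2. For every admissible trajectory, with probability at least $1-n^{-2}$,*

$$\sup_{k\ge1}\ \operatorname{err}\bigl(x(k),w(\log k)\bigr)\le\operatorname{err}\bigl(x(0),w^0\bigr)+CB\sqrt{\rho+\Lambda/\ell}.\tag{13}$$

For example, suppose that $|u_i(0)-u_j(0)|\le\beta d_{ij}/\Delta$ for all $i,j$. We may then take $w^0=u(0)$ and $\ell=\rho\Delta/\beta$, and the right side of (13) is at most $C\sqrt{\rho+\Lambda/(\rho\Delta)}$. Rougher initial states are covered to the extent that they can be approximated by such profiles in mean absolute error.

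The proof rests on a deterministic comparison. Fix $\delta\ge\rho$ in (5) and a sequence $\ell=r_0\le r_1\le\cdots$. Define

$$\Gamma_k=D\bigl(x(k+1),w(r_k)\bigr)-D\bigl(x(k),w(r_k)\bigr),$$

$$\varepsilon_k=\frac1n\min_{v\in\mathcal L(r_k)}\|u(k)-v\|_1,\qquad\mu_k=\int_{r_{k-1}}^{r_k}\|w'(r)\|_\infty\,dr.$$

Call a component of $\mathcal G_k$ *long* if it contains a pair with $d_{ij}>r_k$. On every other component, $w(r_k)$ oscillates by at most $\rho$. By Lemma 5, only long components can contribute positively to $\Gamma_k$.

**Lemma 7.** *For every admissible trajectory,*

$$\sup_k\operatorname{err}\bigl(x(k),w(r_k)\bigr)\le\operatorname{err}\bigl(x(0),w^0\bigr)+CB\Bigl(\delta+\frac\rho\delta\Bigr)+\frac1n\sum_{k\ge0}\Gamma_k^++\frac C\delta\sum_{k\ge1}\mu_k\varepsilon_k.$$

*Proof.* We have $\psi(Q(z)-v_i)=\operatorname{sgn}(z-v_i)$ whenever $|z-v_i|\ge\delta+\rho/2$. Hence

$$|D(x,v)/n-\operatorname{err}(x,v)|\le C\delta.\tag{14}$$

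For fixed $x$, the $i$th summand of $D$ is Lipschitz in $v_i$. Outside a finite set of values of $v_i$, its derivative is

$$-\psi(Q(v_i)-v_i)\,\xi_i'(v_i)-\frac1\delta\int_{v_i}^{u_i}\mathbb 1\{|Q(z)-v_i|<\delta\}\,\xi_i'(z)\,dz.$$

The first term is $O(\rho/\delta)$. The indicator equals one for $|z-v_i|<\delta-\rho/2$ and zero for $|z-v_i|>\delta+\rho/2$. Since $|\xi_i''|\le\beta$, the derivative equals

$$-\xi_i'(v_i)\,\psi(u_i-v_i)+O(\delta+\rho/\delta).$$

The exceptional values do not affect the chain rule along $w$, because $w_i'=0$ almost everywhere on each level set of $w_i$.

Now fix $x=x(k)$, and let $\hat u\in\mathcal L(r_k)$ attain $\varepsilon_k$. For $r\le r_k$ we have $\hat u\in\mathcal L(r)$, so (6) applies with $v=\hat u$. Since $\psi$ is $1/\delta$-Lipschitz, for almost every $r\in[r_{k-1},r_k]$,

$$\frac d{dr}D\bigl(x(k),w(r)\bigr)\le Cn\|w'(r)\|_\infty\Bigl(\delta+\frac{\rho+\varepsilon_k}\delta\Bigr).$$

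Integrate this inequality, add the increments $\Gamma_k$, and telescope. The bounds (4) and (14) complete the proof. ∎

*Proof of Theorem 2.* Since $\operatorname{err}\le\beta^2$, we may assume $\ell\ge4\Lambda$. Choose

$$r_k=\max\{\ell,\ \Lambda+\log(k+1)\},\qquad\delta=\sqrt{\rho+\Lambda/\ell}.$$

*Step 1: long components do not occur.* For a given pair, at most $e^{d_{ij}-\Lambda}$ slots have $r_k<d_{ij}$. Each of them connects the pair with probability $e^{-d_{ij}}$. So a long component occurs at some time with probability at most $n^2e^{-\Lambda}/2\le n^{-2}/2$. Outside this event, $\Gamma_k\le0$ for all $k$.

*Step 2: steep states are rare.* Only indices with $r_k>\ell$ have $\mu_k\ne0$. Call such an index *steep* if some pair satisfies

$$d_{ij}\le r_k-2\Lambda\quad\text{and}\quad u_i(k)-u_j(k)>\rho+\rho^2.$$

This pair is connected in slot $k$ with probability at least $e^\Lambda/(k+1)$, and then $Y_k\ge c\rho^3/n$. By Lemma 6,

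$$\mathbb E\sum_{k\text{ steep}}\frac1{k+1}\le Cn^2\rho^{-3}e^{-\Lambda}\le C\rho\,n^{-2}.$$

By Markov's inequality, the sum is at most $C\rho$ outside an event of probability $n^{-2}/2$. We always have $\varepsilon_k\le\beta$, and (4) gives $\mu_k\le C/(k+1)$. So the steep indices contribute at most $C\rho$ to $\sum\mu_k\varepsilon_k$.

*Step 3: the other states are close to $\mathcal L(r_k)$.* Suppose that $r_k>\ell$ and $k$ is not steep. Lemma 1, with $R=r_k-2\Lambda$ and $V=n$, gives for all $i,j$

$$|u_i(k)-u_j(k)|\le\rho(1+\rho)\Bigl(1+\frac{d_{ij}}{r_k-3\Lambda}\Bigr).$$

Multiply by $\chi=(1-3\Lambda/r_k)/(1+\rho)$, and note that $1-\chi\le\rho+3\Lambda/\ell$. Since $\operatorname{osc}u(k)\le\beta$, we obtain

$$|u_i(k)-u_j(k)|\le\rho d_{ij}/r_k+\rho+\beta(\rho+3\Lambda/\ell).$$

By (2), $\varepsilon_k\le C\delta^2$.

Steps 2 and 3, together with (4), give $\sum\mu_k\varepsilon_k\le CB\delta^2$. Lemma 7 now proves (13) with $w(r_k)$ in place of $w(\log k)$. Finally, $0\le r_k-\max\{\ell,\log k\}\le2\Lambda$, so (4) shows that these two profiles differ by at most $2\beta\Lambda/\ell$ in each coordinate. ∎

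**Remark 3.** The sandpile depends only on the costs, the initial profile, the quantization level and the link probabilities. The bound (13) is uniform over all gains above a fixed lower bound. In the regime where its right side is small, raising the gains or tuning $\alpha_1,\alpha_2$ therefore has no leading-order effect on the trajectory.

## V. Examples

### A. A Comparison on the Path

If the graph is connected in every slot, Lemma 6 gives $T_1\le Cn^2/\rho^2$. Now let the base graph be a path whose links are active with a common probability $p$. Then $d_{ij}=|i-j|\log(1/p)$. By Theorem 1, the worst-case settling time is $p^{-(n-1)/m}$ up to polynomial factors.

In contrast, a base graph of diameter $O(\log n)$ has $\Delta=O(\log n)$ for fixed $p$, so its settling time stays polynomial. The slowdown should thus not be expected on scale-free networks such as those simulated in [4].

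On the path, the sandpile started from a linear profile is explicit for all costs satisfying Assumption 1. Put $\kappa=\rho\log(1/p)$ and suppose that $w_i^0=b_0+\kappa i/\ell$. We claim that

$$w_i(r)=b(r)+\kappa i/r,\qquad r\ge\ell,\tag{15}$$

where $b(r)$ keeps $\sum_i\xi_i(w_i(r))$ constant.

This line crosses the initial one and has a smaller slope, so it stays in $I$. The rates $\varphi_i=\xi_i'(w_i)(b'-\kappa i/r^2)$ sum to zero and change sign once, from positive to negative. Their partial sums $\Phi_j$ are therefore nonnegative. For $v\in\mathcal L(r)$, summation by parts gives

$$\sum_i\varphi_i(v_i-w_i)=\sum_{j<n}\Phi_j\bigl(\kappa/r-(v_{j+1}-v_j)\bigr)\ge0,$$

which is (3). This proves the claim.

After time $e^\ell$, the profile (15) has spread exactly $\rho\Delta/\log k$. *Halving this spread requires squaring the elapsed time.* For instance, take $p$ fixed, $\rho=n^{-1/2}$, and $u(0)=w^0$ with spread of order one. By Theorem 2, with high probability the state follows (15) at all integer times, with mean absolute error $O(n^{-1/4}\sqrt{\log n})$.

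### B. Sparse Tori

Theorem 2 is informative when $\ell\gg\log n$, that is, on superpolynomial time scales. On tori we can remove this restriction.

Let the base graph be the nearest-neighbor torus $(\mathbb Z/N\mathbb Z)^\nu$, so that $n=N^\nu$. Let every link have the same probability $p$, below the bond percolation threshold of $\mathbb Z^\nu$. Write $S_i$ for the component of agent $i$ in a slot. We use the known bound

$$\mathbb P(|S_i|>s)\le Ce^{-cs}\qquad\text{for all }s\ge0,\ N\ge3,\tag{16}$$

with constants depending only on $\nu$ and $p$. It holds on $\mathbb Z^\nu$ [17, Theorem 6.75], and the cluster size on the torus is stochastically dominated by that on $\mathbb Z^\nu$ [18, Proposition 2.1]. For $\nu=1$ it is elementary.

**Theorem 3.** *Fix $\nu$, a subcritical $p$, and constants $\beta,\eta,b>0$. Consider admissible trajectories on these tori under Assumptions 1 and 2, with $\rho\to0$ and $\rho N\to\infty$. Let $\ell=b\rho N$, and let $w$ be the sandpile started from any $(\ell,w^0)$. Then*

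$$\mathbb E\,\sup_{k\ge1}\ \operatorname{err}\bigl(x(k),w(\log(k/N^2))\bigr)\le\operatorname{err}\bigl(x(0),w^0\bigr)+o(1).$$

*Proof.* Constants may now also depend on $\nu,p,b$. Let $|i-j|$ denote graph distance. By (16),

$$c|i-j|-C\le d_{ij}\le|i-j|\log(1/p).$$

Thus $B\le C$, and $d$-balls of radius $R$ contain at most $C(1+R)^\nu$ agents. Fix $\gamma\in(0,1/4)$. We apply Lemma 7, for large $N$, with

$$\delta=\sqrt\gamma,\qquad s_k=\rho^2(k+1),\qquad r_k=\max\{\ell,(1+\gamma)\log s_k\}.$$

*Step 1: an averaged dissipation bound.* Define

$$A_k(R)=\frac1n\sum_{(i,j):\ d_{ij}\le R}\bigl(|u_i(k)-u_j(k)|-\rho\bigr)^+.$$

Choose $L=C(1+R)$ so that $\mathbb P(|S_i|>L)\le e^{-R}/2$. Each pair in the sum lies in a component of size at most $L$ with probability at least $e^{-R}/2$. Such a component contains at most $L^2$ ordered pairs. By (11),

$$\mathbb E[Y_k\mid x(k)]\ge c\rho nL^{-3}e^{-R}A_k(R).$$

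Hence, for any deterministic radii $R_k\ge0$,

$$\sum_k(1+R_k)^{-3}e^{-R_k}\,\mathbb E\,A_k(R_k)\le C/\rho.\tag{17}$$

*Step 2: long components are negligible.* Let $S$ be a long component of $\mathcal G_k$, and let $\bar v$ be a constant profile equal to one of the values of $w(r_k)$ on $S$. By Lemma 5, $D_S(x,\bar v)$ does not increase during the slot. The difference $D_S(x,w(r_k))-D_S(x,\bar v)$ is Lipschitz in each $x_i$, with constant at most

$$\operatorname{osc}_Sw(r_k)/\delta\le C\rho|S|/\delta.$$

Let $\zeta_i$ be the largest value of $|u_i(k)-u_j(k)|$ over the torus neighbors $j$ of $i$. By Lemma 3, each agent in $S$ has net displacement at most $\beta\operatorname{osc}_Su(k)\le\beta\sum_{i\in S}\zeta_i$. Therefore

$$\Gamma_k^+\le\frac{C\rho}\delta\sum_i\zeta_i\,|S_i|^2\,\mathbb 1\{S_i\text{ is long}\}.$$

Choose $L=Cr_k$ so that $\mathbb E[|S_i|^2;|S_i|>L]\le e^{-r_k}$. If $S_i$ is long and has size at most $L$, it connects a pair at $d$-distance greater than $r_k$ among the at most $(2L+1)^\nu$ agents within graph distance $L$ of $i$. Thus

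$$\mathbb E\bigl[|S_i|^2;\ S_i\text{ is long}\bigr]\le Cr_k^{2\nu+2}e^{-r_k}\le Ce^{-\gamma\ell/8}\min\{1,s_k^{-1-\gamma/2}\}.$$

The last inequality holds for large $\ell$, because $r_k^{2\nu+2}\le e^{\gamma r_k/8}$ and $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$.

The $\zeta_i$ are independent of $\mathcal G_k$, and $\frac1n\sum_i\zeta_i\le\rho+A_k(\log(1/p))$. Comparison with an integral gives $\rho^2\sum_k\min\{1,s_k^{-1-\gamma/2}\}\le1+2/\gamma$. Using also (17) with constant radius $\log(1/p)$, we find

$$\frac1n\,\mathbb E\sum_k\Gamma_k^+\le\frac C{\delta\gamma}\,e^{-\gamma\ell/8}=o(1).\tag{18}$$

*Step 3: the state is close to $\mathcal L(r_k)$.* Consider only indices with $r_k>\ell$, and put

$$R_k=(1-\gamma)\log s_k\ge(1-2\gamma)r_k,\qquad Z_k=A_k(R_k)/\rho.$$

Then (17) gives

$$\sum_k\frac{s_k^\gamma}{(1+\log s_k)^3}\,\frac{\mathbb E\,Z_k}{k+1}\le C.$$

Since $s_k\ge e^{\ell/2}$ for these indices,

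$$\sum_k\frac{\mathbb E\,Z_k}{k+1}=o(1).\tag{19}$$

For large $\ell$, Lemma 1 applies at radius $R_k$ with $\lambda\le\gamma r_k$. It joins $0$ to any site $z$ by $M_z\le1+d_{0z}/((1-3\gamma)r_k)$ hops. Consequently,

$$\rho M_z\le\rho+(1+12\gamma)\frac{\rho d_{0z}}{r_k},\qquad\frac{\rho d_{0z}}{r_k}\le\frac{C|z|}N\le C.\tag{20}$$

The metric $d$ is translation invariant. Translating the chain to every starting point and summing gives, with $u=u(k)$,

$$\frac1n\sum_i\bigl(|u_{i+z}-u_i|-\rho M_z\bigr)^+\le M_zA_k(R_k)\le CZ_k.\tag{21}$$

Let $\bar u_i$ be the average of $u$ over the cube $i+\{0,\dots,\lceil\gamma N\rceil-1\}^\nu$, which has at least $\gamma^\nu n$ sites. From (20) and (21),

$$|\bar u_{i+z}-\bar u_i|\le\frac{\rho d_{0z}}{r_k}+C(\rho+\gamma+\gamma^{-\nu}Z_k),\qquad\frac1n\|u-\bar u\|_1\le C(\rho+\gamma+Z_k).$$

By (2), $\varepsilon_k\le C(\rho+\gamma+\gamma^{-\nu}Z_k)$. By (4), $\sum\mu_k\le C$ and $\mu_k\le C/(k+1)$. So (19) yields

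$$\mathbb E\sum_k\mu_k\varepsilon_k\le C\gamma+o(1).\tag{22}$$

*Step 4: conclusion.* Lemma 7, (18) and (22) give

$$\mathbb E\,\sup_k\operatorname{err}\bigl(x(k),w(r_k)\bigr)\le\operatorname{err}\bigl(x(0),w^0\bigr)+C\sqrt\gamma+o(1).$$

For large $N$, the difference $\log s_k-\log(k/N^2)=2\log(\ell/b)+\log(1+1/k)$ is positive, and it is $o(\ell)$ uniformly in $k\ge1$. Hence the ratio of $r_k$ to $\max\{\ell,\log(k/N^2)\}$ lies in $[1,1+2\gamma]$. By (4), replacing $w(r_k)$ by $w(\log(k/N^2))$ changes the error by at most $C\gamma$. Let $N\to\infty$ and then $\gamma\to0$. ∎

**Remark 4.** In Theorem 3, suppose that $u(0)=w^0$ and that the initial mean absolute distance to $x^*$ is bounded below. With probability tending to one, the state moves by only $o(1)$ per agent before time $N^2e^{b\rho N}$. On the other hand, $\operatorname{osc}w(r)\le C\rho N/r$. The time needed to halve the distance to $x^*$ is therefore $N^2\exp(\Theta(\rho N))$. In this regime, it is polynomial exactly when $\rho=O((\log N)/N)$.

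## VI. Conclusion

Under independent link failures, the speed of continuous-time quantized allocation is governed by the probability that distant agents are connected *within a single slot*. This probability determines the worst-case settling time on every network, up to polynomial factors. In the regimes of Theorems 2 and 3, it also determines the trajectory to leading order, as a sandpile collapsing in logarithmic time.

Our results concern continuous-time exchange through a fixed quantizer. With a positive sampling period, chattering can carry small amounts of resource across thresholds, and we do not determine when this leakage overtakes the sandpile. The scaling limit on tori with $\rho N$ of order one is also left open.

## References

[1] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, vol. 129, 2006.

[2] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

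[3] T. T. Doan and A. Olshevsky, "Distributed resource allocation on dynamic networks in quadratic time," *Syst. Control Lett.*, vol. 99, 2017.

[4] M. Doostmohammadian, A. Aghasi, M. Pirani, E. Nekouei, U. A. Khan, and T. Charalambous, "Fast-convergent anytime-feasible dynamics for distributed allocation of resources over switching sparse networks with quantized communication links," *European Control Conference*, 2022, arXiv:2012.08181.

[5] M. Doostmohammadian, U. A. Khan, A. Aghasi, and T. Charalambous, "Distributed constraint-coupled optimization over lossy networks," arXiv:2208.14116, 2022.

[6] F. Ceragioli, C. De Persis, and P. Frasca, "Discontinuities and hysteresis in quantized average consensus," *Automatica*, vol. 47, 2011.

[7] P. Frasca, "Continuous-time quantized consensus: Convergence of Krasovskii solutions," *Syst. Control Lett.*, vol. 61, 2012. Statements are cited from arXiv:1107.3979.

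[8] A. Kashyap, T. Başar, and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, 2007.

[9] T. Başar, S. R. Etesami, and A. Olshevsky, "Convergence time of quantized Metropolis consensus over time-varying networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[10] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Quantized data and random link failures," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[11] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *J. Differential Equations*, vol. 26, 1977.

[12] L. Prigozhin, "Variational model of sandpile growth," *European J. Appl. Math.*, vol. 7, 1996.

[13] L. C. Evans, M. Feldman, and R. F. Gariepy, "Fast/slow diffusion and collapsing sandpiles," *J. Differential Equations*, vol. 137, 1997.

[14] L. C. Evans and F. Rezakhanlou, "A stochastic model for growing sandpiles and its continuum limit," *Comm. Math. Phys.*, vol. 197, 1998.

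[15] H. M. Jaeger, C.-h. Liu, and S. R. Nagel, "Relaxation at the angle of repose," *Phys. Rev. Lett.*, vol. 62, 1989.

[16] N. N. Kuznetsov, "Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation," *USSR Comput. Math. Math. Phys.*, vol. 16, 1976.

[17] G. Grimmett, *Percolation*, 2nd ed., Springer, 1999.

[18] M. Heydenreich and R. van der Hofstad, "Random graph asymptotics on high-dimensional tori," *Comm. Math. Phys.*, vol. 270, 2007.

[19] J. Cortés, "Discontinuous dynamical systems," *IEEE Control Syst. Mag.*, vol. 28, no. 3, 2008.
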